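\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pros}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lema}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\def\ccB{{\cal B}}
\def\ccF{{\cal F}}
\def\ccS{{\cal S}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Kendall's Theorem without Linearity and its Application to the Geometric Convergence of Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Kendall's theorem, a renewal sequence converges geometrically when its increment law is aperiodic and has an exponential moment. We prove that the quantitative theorem does not need linearity. We consider nonlinear operators that admit a splitting whose increments are dominated by Markov kernels satisfying common drift, minorization and strong aperiodicity conditions. Their iterates, corrected by a linear term, converge geometrically on an explicit polynomial time scale. Under two mild restrictions on the constants this scale is optimal up to a universal factor, even among Markov chains. No contraction estimate holds uniformly on this scale; the proof instead compares one trajectory with its own time shifts. The result applies to undamped value iteration in Markov decision processes and zero-sum stochastic games that satisfy the three conditions for all actions.
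\end{abstract}

\section{Introduction}\label{s1}

Let $(\ccS,\ccB)$ be a measurable space and let $V:\ccS\to[1,\infty)$ be measurable. We write $B_V$ for the Banach space of measurable functions with finite norm $\|f\|_V=\sup_x|f(x)|/V(x)$. Fix a set $C\in\ccB$ and constants $0<\lambda<1$, $K\gs1$ and $0<b\ls\bar b\ls1$. A Markov kernel $P$ and a probability measure $\nu$ form an \emph{admissible pair} if the following hold.
\begin{enumerate}
\item \textit{Minorization condition.} The kernel $Q=P-\bar b1_C\otimes\nu$ is nonnegative.
\item \textit{Drift condition.} $PV\ls\lambda V$ outside $C$, and $PV\ls K$ on $C$.
\item \textit{Strong aperiodicity.} $\bar b\nu(C)\gs b$.
\end{enumerate}
Such a kernel has a unique invariant law $\pi$, and the spectral radius $\rho_V$ of $P-1\otimes\pi$ on $B_V$ is less than one. Explicit bounds on $\rho_V$ were given by Meyn and Tweedie \cite{MT}, Baxendale \cite{Bax} and Bednorz \cite{Bed}. Each of them rests on a quantitative version of Kendall's theorem \cite{Ken}, proved by locating the zeros of a generating function. For reversible positive kernels much better bounds hold \cite{Bax,Jer}, and they are nearly optimal \cite{QH}.
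\smallskip

\noindent
The same three conditions are used in stochastic control. There $P$ is replaced by a nonlinear operator such as
$$
Tf(x)=\max_i\min_j\big(r_{ij}(x)+P_{ij}f(x)\big),
$$
and $T^nf$ is the value of a game with $n$ stages. One wants to know how fast $T^nf$ approaches a function of the form $n\gamma+h$, and generating functions are no longer available. For finite decision processes the convergence is geometric whenever it takes place \cite{SF}. Explicit rates usually come from showing that a power of $T$ is a contraction. This either requires minorization on a large level set of $V$, as in the nonlinear version \cite{SOS} of the argument of Hairer and Mattingly \cite{HM}, or leads to constants that are exponential in the length of the connecting paths \cite{FST,AGNT}. Polynomial bounds are known for modified iterations, in which the operator is damped at every state \cite{ZC} or reduced to a discounted one \cite{AGQS}. These compute $\gamma$ and $h$, but do not describe the values $T^nf$.
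\smallskip

\noindent
Put
\begin{equation}\label{theta}
t=\frac1{\log\lambda^{-1}},\qquad m=1+t\log K,\qquad \Theta=\frac{m^3}{b\bar b}+m^2t .
\end{equation}
Here $t$ is the time scale of the drift, and $m$ bounds the mean return time to $C$. Our main result, Theorem \ref{main}, concerns operators that are dominated by admissible pairs in the sense of Definition \ref{adm}. It states that $T^nf-n\gamma$ converges at the rate $e^{-cn/\Theta}$, where $c>0$ is universal. Convexity, smoothness and finiteness of $\ccS$ are not assumed. If $K\gs\lambda^{-1}$ and $b\ls1/2$, then some Markov chain with the same constants has $1-\rho_V=O(1/\Theta)$. In this range the slowest nonlinear operator is therefore only a universal factor slower than the slowest linear one. For Markov chains the theorem also improves the order of the bounds in \cite{Bax,Bed}: for fixed $\lambda,K$ and small $\bar b$, the guaranteed gap is of order $b\bar b$ instead of $b\bar b^3$.
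\smallskip

\noindent
A contraction estimate cannot give this result. We show that, with the same constants, the time needed to halve the distance between two trajectories may be exponential in $m$. The proof uses time homogeneity instead: a shifted trajectory is again a trajectory, and all its shifts can be compared at once.
\smallskip

\noindent
Section \ref{s2} states the results for renewal equations and Section \ref{s3} those for general operators. The main theorem is proved in Section \ref{s4}. Section \ref{s5} compares it with earlier bounds, and Section \ref{s6} applies it to stochastic games. Appendix \ref{apA} contains the estimates of regeneration times, and Appendix \ref{apB} the examples.

\section{The atomic case}\label{s2}

Let $(b_k)_{k\gs1}$ be a probability sequence. Its renewal sequence solves $u_n=\sum_kb_ku_{n-k}$ for $n\gs1$, with $u_0=1$ and $u_n=0$ for $n<0$. Suppose that $b_1\gs b$ and $\sum_kb_kR^k\ls L$, where $R>1$. By Kendall's theorem $u_n$ converges geometrically. Baxendale \cite[Section 3.1]{Bax} showed that for fixed $b<1$ and $L>1$ the worst exponent is of order $(R-1)^3$ as $R\to1$. Bednorz \cite{Bed} sharpened the estimate by treating the mean $\sum_kkb_k$ as a separate parameter.
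\smallskip

\noindent
We study the equation
\begin{equation}\label{ren}
u_n=F(u_{n-1},u_{n-2},\ldots),\qquad n\gs1 .
\end{equation}
The real function $F$ is defined on sequences with $\sup_k|x_k|R^{-k}<\infty$, and the initial data $(u_0,u_{-1},\ldots)$ form such a sequence. We assume that for all $x,y$ there is a probability sequence $(b_k)_{k\gs1}$, which may depend on $x$ and $y$, such that
\begin{equation}\label{dom}
F(x)-F(y)\ls\sum_{k\gs1}b_k(x_k-y_k),\qquad b_1\gs b,\qquad \sum_{k\gs1}b_kR^k\ls L .
\end{equation}
An example is $F(x)=\max_i\min_j(r_{ij}+\sum_kb^{ij}_kx_k)$, formed from finitely many laws that obey the last two constraints.

\begin{theo}\label{kendall}
Assume (\ref{dom}), and put
$$
t=\frac1{\log R},\quad m=\frac{\log L}{\log R},\quad N=\frac{L-1}{R-1},\quad n_0=\Big\lceil6\cdot10^4\Big(\frac{m^3}b+m^2t\Big)\Big\rceil .
$$
There is a unique $\gamma\in\R$ such that $(n\gamma)_{n\in\mathbb Z}$ solves (\ref{ren}). For every solution the limit $u_\infty=\lim_n(u_n-n\gamma)$ exists, and
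$$
|u_n-n\gamma-u_\infty|\ls5\cdot2^{-\lfloor n/n_0\rfloor}\sup_{k\gs0}\frac{|u_{-k}+k\gamma|}{1+R^k/(8N)},\qquad n\gs0 .
$$
\end{theo}

\noindent
A bound on the mean can be brought in through H\"older's inequality, as in \cite{Bed}.

\begin{coro}\label{mean}
Suppose in addition that the laws in (\ref{dom}) have mean at most $\bar m$, where $\bar m\ls N$. Let $\kappa=(1+\log(N/\bar m))/\log R$ and $r=e^{1/\kappa}$. Then Theorem \ref{kendall} applies with $(R,L)$ replaced by $(r,r^{e\bar m})$, and the resulting $n_0$ is of order $\bar m^3/b+\bar m^2\kappa$.
\end{coro}

\begin{proof}
The function $c(z)=\sum_{k\gs0}z^k\sum_{j>k}b_j$ satisfies $c(1)\ls\bar m$ and $c(R)\ls N$. With $\theta=\log r/\log R\in(0,1]$ we get $c(r)\ls\bar m^{1-\theta}N^\theta\ls e\bar m$. Hence $\sum_kb_kr^k=1+(r-1)c(r)\ls r^{e\bar m}$.
\end{proof}

\noindent
The central step of \cite{Bed} is a lower bound for $|c(z)|$ on the unit circle that involves only $b$ and the mean. The next result is a nonlinear counterpart of that step. It needs no exponential moment.

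\begin{theo}\label{first}
Let $F$ be defined on bounded sequences, with $F(0)=0$. Assume (\ref{dom}) with its last constraint replaced by $\sum_kkb_k\ls m$. If $u$ solves (\ref{ren}) and $|u_k|\ls1/2$ for $k\ls0$, then
$$
|u_{n+1}-u_n|\ls\frac{m^2}n\Big(\frac{420}b+32\log n\Big),\qquad n\gs1 .
$$
\end{theo}

\section{Non atomic case}\label{s3}

For a Markov kernel, the minorization condition is the splitting $Pf=\bar b1_C\nu(f)+Qf$ of Nummelin \cite{Num}. We allow both terms to be nonlinear.

\begin{defi}\label{adm}
An operator $T:B_V\to B_V$ is \emph{admissible} if it can be written as
$$
Tf=\bar b1_CF(f)+T_0f,\qquad F:B_V\to\R,
$$
in such a way that for all $f,g\in B_V$ some admissible pair $(P,\nu)$ satisfies
\begin{equation}\label{lin}
F(f)-F(g)\ls\nu(f-g),\qquad T_0f-T_0g\ls Q(f-g).
\end{equation}
\end{defi}

\noindent
The pair may depend on $f$ and $g$, whereas $C$, $V$ and the constants are fixed. Proposition \ref{games} verifies the definition for dynamic programming operators. With $\Theta$ as in (\ref{theta}), let
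$$
N=\frac{K-\lambda}{1-\lambda},\qquad W=1+\frac V{8N},\qquad n_0=\lceil6\cdot10^4\,\Theta\rceil .
$$
Since $V/(8N)\ls W\ls9V/8$, the norms $\|\cdot\|_W$ and $\|\cdot\|_V$ are equivalent.

\begin{theo}\label{main}
Let $T$ be admissible. There exist a unique $\gamma\in\R$ and a function $h\in B_V$, unique up to an additive constant, such that $Th=h+\gamma$. For every $f\in B_V$ there is $c(f)\in\R$ with
\begin{equation}\label{rate}
\|T^nf-n\gamma-h-c(f)\|_W\ls4\cdot2^{-\lfloor n/n_0\rfloor}\|f-h\|_W,\qquad n\gs0 .
\end{equation}
\end{theo}

\noindent
For $T=P$ we have $\gamma=0$, $h=0$ and $c(f)=\pi(f)$, which gives the following.

\begin{coro}\label{chain}
If $(P,\nu)$ is admissible, then $\rho_V\ls2^{-1/n_0}$ and
$$
\|P^nf-\pi(f)\|_V\ls2^{-n/n_0}\min\{9\|f\|_\infty,\;72N\|f\|_V\}.
$$
\end{coro}

\noindent
Neither term of $\Theta$ can be reduced.

\begin{theo}\label{opt}
There is a universal constant $c_1$ with the following property. If $K\gs\lambda^{-1}$ and $b\ls1/2$, then some finite Markov chain satisfies conditions 1--3 with the constants $\lambda,K,b,\bar b$ and has $1-\rho_V\ls c_1/\Theta$.
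\end{theo}

\section{Proof of main result}\label{s4}

\subsection{Comparing a sequence with its shifts}

The lemma below is the core of the proof. Doubling a variable and subtracting a concave penalty is the method of Ishii and Lions \cite{IL}; see \cite{BCI} for nonlocal equations. We apply it to the time variable. Distances between iterates at two different times also underlie the estimates of \cite{BB,CSV} for damped nonexpansive maps. We will use the elementary inequality
\begin{equation}\label{elem}
\min\Big\{1,\frac y{n+1-s}\Big\}\ls\frac{y+s}{n+1},\qquad y\gs0,\quad0\ls s\ls n .
\end{equation}

\begin{lema}\label{two}
Let $|a_n|\ls1/2$ for $n\gs0$, and let $\psi_1\gs\psi_2\gs\ldots>0$. Suppose that for all $n\gs0$, $d\gs1$ and $\sigma\in\{-1,1\}$ there is a random variable $S$ with values in $\{1,2,\ldots\}$ such that
\begin{align}
&\sigma(a_{n+d}-a_n)\ls\E[\sigma(a_{n+d-S}-a_{n-S});\,S\ls n]+\P(S>n),\label{ha}\\
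&2\,\E S\ls\psi_d\,\E[S^2;\,S\ls d].\label{hb}
\end{align}
Then for every integer $\Lambda\gs1$ and all $n,d\gs0$,
$$
|a_{n+d}-a_n|\ls\Phi(d,n):=\frac d\Lambda+\frac{\eta(d)}{n+1},\qquad\mbox{where}\quad\eta(d)=\sum_{k=1}^\Lambda\min\{d,k\}\psi_k .
$$
\end{lema}

\begin{proof}
Fix $n_*$, and let $M$ be the maximum of $|a_{n+d}-a_n|-\Phi(d,n)$ over $n,d\gs0$ with $n+d\ls n_*$. Suppose that $M>0$, and let $(d,n)$ attain it. After changing the sign of the sequence if necessary,
\begin{equation}\label{touch}
a_{n+d}-a_n=M+\Phi(d,n).
\end{equation}
Then $d\gs1$ and $\Phi(d,n)<1$, so $d<\Lambda$ and $\eta(d)<n+1$. By (\ref{hb}) we have $\psi_d\gs2/d$. Thus $\eta(d)\gs\psi_dd(d+1)/2\gs d+1$, and therefore $d<n$.

All differences of the sequence are at most $1$. Hence the definition of $M$ and (\ref{elem}) give
\begin{equation}\label{near}
|a_{n-s+j}-a_{n-s}|\ls M+\Phi(j,n)+\frac s{n+1},\qquad0\ls s\ls n,\quad0\ls j\ls d+s .
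\end{equation}
For $1\ls s\ls d$ write
$$
a_{n+d-s}-a_{n-s}=(a_{n+d-s}-a_n)+(a_{n+d}-a_{n-s})-(a_{n+d}-a_n).
$$
We bound the first two brackets by (\ref{near}), and for the third we use the equality (\ref{touch}). This yields
$$
a_{n+d-s}-a_{n-s}\ls M+\Phi(d,n)+\frac{s-\big(2\eta(d)-\eta(d-s)-\eta(d+s)\big)}{n+1}.
$$
Keeping only the terms with $k\ls d$, we see that
$$
2\eta(d)-\eta(d-s)-\eta(d+s)=\sum_{k=1}^\Lambda(s-|k-d|)_+\psi_k\gs\psi_d\frac{s(s+1)}2 .
$$
For $d<s\ls n$, inequality (\ref{near}) with $j=d$ bounds $a_{n+d-s}-a_{n-s}$ by $M+\Phi(d,n)+s/(n+1)$. For $s>n$ this last quantity is at least $1$. Inserting the three bounds into (\ref{ha}) with $\sigma=1$, and subtracting (\ref{touch}), we obtain
$$
0\ls\E S-\frac{\psi_d}2\,\E[S(S+1);\,S\ls d].
$$
This contradicts (\ref{hb}), which in particular forces $\P(S\ls d)>0$. So $M\ls0$ for every $n_*$.
\end{proof}

\subsection{The split chain}

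Let $T$ be admissible. By (\ref{lin}) we have $Tf-Tg\ls P(f-g)$. It follows that $F$, $T_0$ and $T$ are monotone, and that $F$ and $T$ commute with the addition of constants. Also $F$ is Lipschitz, because $\nu(V)\ls K/\bar b$. Since $PV\ls\lambda V+K-\lambda$, induction shows that for $\alpha,\beta\gs0$
\begin{equation}\label{stab}
|f-g|\ls\alpha V+\beta\quad\Longrightarrow\quad|T^nf-T^ng|\ls\alpha(\lambda^nV+N)+\beta .
\end{equation}
Call $T$ \emph{normalized} if $F(0)=0$ and $T_00=0$. A normalized operator does not increase the supremum norm, and $|F(f)|\ls\|f\|_\infty$.
\smallskip

\noindent
A sequence $(P_k,\nu_k)_{k\gs0}$ of admissible pairs defines a time inhomogeneous split chain $X_0,(Y_1,X_1),(Y_2,X_2),\ldots$, with natural filtration $(\ccF_k)$, through
\begin{align*}
\P(Y_k=1,\,X_k\in A\,|\,\ccF_{k-1})&=\bar b1_C(X_{k-1})\nu_k(A),\\
\P(Y_k=0,\,X_k\in A\,|\,\ccF_{k-1})&=Q_k(X_{k-1},A).
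\end{align*}
For $\ell\gs1$ let $S_\ell=\inf\{k\gs\ell:Y_k=1\}$.

\begin{lema}\label{split}
Let $T$ be admissible and normalized, and let $f,g$ be bounded. Put $w_j=T^jf-T^jg$ and $\delta_j=F(T^jf)-F(T^jg)$. For every $n\gs0$ there is a sequence of admissible pairs such that $\delta_n\ls\nu_0(w_n)$ and, for every law of $X_0$ and every $\ell\gs1$,
$$
\E w_n(X_0)\ls\E[\delta_{n-S_\ell};\,S_\ell\ls n]+\E[w_0(X_n);\,S_\ell>n].
$$
\end{lema}

\begin{proof}
For $0\ls k\ls n$ let $(P_k,\nu_k)$ satisfy (\ref{lin}) for the functions $T^{n-k}f$ and $T^{n-k}g$. For $k>n$ repeat the last pair. Then $\delta_{n-k}\ls\nu_k(w_{n-k})$ for $0\ls k\ls n$, and
$$
w_{n-k+1}\ls\bar b1_C\delta_{n-k}+Q_kw_{n-k}\ls P_kw_{n-k},\qquad1\ls k\ls n .
$$
Let $Z_k=\delta_{n-S_\ell}$ if $S_\ell\ls k$, and $Z_k=w_{n-k}(X_k)$ otherwise. On $\{S_\ell\gs k\}$ the conditional mean $\E(Z_k|\ccF_{k-1})$ is the value at $X_{k-1}$ of the middle expression if $k\gs\ell$, and of the right one if $k<\ell$. Thus $(Z_k)_{k\ls n}$ is a bounded submartingale, and $\E Z_0\ls\E Z_n$.
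\end{proof}

\noindent
The next proposition is proved in Appendix \ref{apA}. Put $\mu=m/\bar b$ and
\begin{equation}\label{psi}
\psi_d=\frac{64\mu}b\Big\lceil\frac d{4m}\Big\rceil^{-3}+\frac{128}d\big(1+m^2e^{-d/(8t)}\big).
\end{equation}
This sequence is decreasing.

\begin{pros}\label{times}
For every sequence of admissible pairs the following hold.
\begin{enumerate}
\item If $X_0=x$, then $\E S_1\ls t\log V(x)+\mu$.
\item If $X_0$ has law $\nu_0$, then for each $d\gs1$ there is $\ell$ such that $S=S_\ell$ satisfies (\ref{hb}).
\item For every $\Lambda\gs1$ we have $A_\Lambda:=\sum_{k=1}^\Lambda k\psi_k\ls2112\,\Theta+128\Lambda$.
\end{enumerate}
\end{pros}

\subsection{Proof of Theorem \ref{main}}

\textit{Step 1: normalization.} We follow the fixed point approach of \cite{VA}. Let $\beta=2K/\bar b$ and $V'=V1_{\ccS\setminus C}+\beta$. Replacing $V$ by $1$ on $C$ preserves the drift condition, so we first locate $T_0f$ in the right space. On $C$, inequality (\ref{lin}) gives $|T_0f-T_0g|\ls K\|f-g\|_V$, and hence $T_0f-T_0g\in B_{V'}\subset B_V$ for all $f,g\in B_V$. Every admissible pair satisfies
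$$
QV'\ls\lambda V+\beta\ls\frac{\lambda+\beta}{1+\beta}V'\ \mbox{ outside }C,\qquad QV'\ls K+(1-\bar b)\beta=\Big(1-\frac{\bar b}2\Big)V'\ \mbox{ on }C.
$$
For each $\gamma\in\R$ the map $f\mapsto T_0f-\gamma$ is therefore a strict contraction of the complete metric space $T_00+B_{V'}$, with the distance $\|f-g\|_{V'}$. Its fixed point $h_\gamma$ depends continuously on $\gamma$.

If $\gamma<\gamma'$, then monotone iteration gives $h_{\gamma'}\ls h_\gamma$, and so
$$
h_{\gamma'}=T_0h_{\gamma'}-\gamma'\ls h_\gamma-(\gamma'-\gamma).
$$
The continuous function $\gamma\mapsto F(h_\gamma)$ thus takes every real value. Choose $\gamma$ with $F(h_\gamma)=0$ and put $h=h_\gamma$. Then $Th=h+\gamma$.

The operator $f\mapsto T(h+f)-h-\gamma$ is admissible and normalized, with the functional $f\mapsto F(h+f)$. Its $n$th iterate sends $f-h$ to $T^nf-n\gamma-h$. From now on we may assume that $T$ is normalized, $\gamma=0$ and $h=0$. Note that for $s>0$ the rescaled operator $f\mapsto s^{-1}T(sf)$ is again admissible and normalized.
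\medskip

\noindent
\textit{Step 2: bounded functions.} Let $|f|\ls1/2$ and $a_n=F(T^nf)$. Apply Lemma \ref{split} to the functions $T^df$ and $f$, in both orders, with $X_0$ of law $\nu_0$. This gives (\ref{ha}) for every $S_\ell$, and Proposition \ref{times} provides $\ell$ for which (\ref{hb}) holds. We have $\eta\ls A_\Lambda$, so Lemma \ref{two} and (\ref{elem}) imply
$$
|a_n-a_{n-s}|\ls\frac s\Lambda+\frac{A_\Lambda+s}{n+1},\qquad0\ls s\ls n .
$$
For $s>n$ the right side is at least $1$, and hence bounds $|f-a_n|$. Now apply Lemma \ref{split} to $f$ and $0$, in both orders, with $X_0=x$ and $\ell=1$. Subtracting $a_n$ and using Proposition \ref{times}, we get
\begin{equation}\label{point}
|T^nf(x)-a_n|\ls\Big(\frac1\Lambda+\frac1n\Big)\big(t\log V(x)+\mu\big)+\frac{A_\Lambda}n,\qquad n\gs1 .
\end{equation}
Since $K=\lambda^{1-m}$, we have $N=K(1-\lambda^m)/(1-\lambda)\ls mK$. Consequently
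$$
\log V=\log(8N)+\log(W-1)\ls\log(8mK)+W-2\ls m+\log K+W,
$$
and so $t\log V+\mu\ls(2m^2t+2\mu)W\ls2\Theta W$.

Take $\Lambda=\lceil20\Theta\rceil\ls21\Theta$, so that $A_\Lambda\ls4800\,\Theta$, and take $n=n_0$. After rescaling by $2$, inequality (\ref{point}) shows that for each $f$ with $|f|\ls1$ there is $a\in[-1,1]$ such that
\begin{equation}\label{bdd}
|T^{n_0}f-a|\ls\Big(\frac4{20}+\frac{4+9600}{60000}\Big)W\ls\frac38W .
\end{equation}

\noindent
\textit{Step 3: iteration.} We use the weight $W$ in the manner of \cite{HM}. Let $|f|\ls W$, and let $\tilde f$ be the truncation of $f$ to $[-1,1]$. Then $|f-\tilde f|\ls V/(8N)$. Since $\lambda^{n_0}\ls1/8$, inequality (\ref{stab}) gives $|T^{n_0}f-T^{n_0}\tilde f|\ls W/8$. We combine this with (\ref{bdd}) for $\tilde f$ and rescale. The conclusion is that for every $f\in B_V$
$$
T^{n_0}f=a+f',\qquad\mbox{where}\quad a\in\R,\quad|a|\ls\|f\|_W,\quad\|f'\|_W\ls\tfrac12\|f\|_W .
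$$
Because $T$ commutes with constants, induction gives $T^{kn_0}f=c_k+f_k$, with $\|f_k\|_W$ and $|c_{k+1}-c_k|$ both at most $2^{-k}\|f\|_W$. Let $c(f)=\lim_kc_k$. By (\ref{stab}), $\|T^jf_k\|_W\ls\frac98\|f_k\|_W$ for all $j$. With $k=\lfloor n/n_0\rfloor$ we obtain
$$
\|T^nf-c(f)\|_W\ls\Big(2+\frac98\Big)2^{-k}\|f\|_W,
$$
which proves (\ref{rate}).

If $Th'=h'+\gamma'$, then (\ref{rate}) with $f=h'$ shows that $\gamma'=\gamma$ and that $h'-h$ is constant. Adding a constant to $f$ shows that (\ref{rate}) holds for every choice of $h$. \qed

\subsection{Proofs of Theorems \ref{kendall} and \ref{first}}

Take $\ccS=\{0,1,\ldots\}$, $C=\{0\}$ and $\bar b=1$. Define
$$
Tf(0)=F(f(0),f(1),\ldots),\qquad Tf(j)=f(j-1)\quad\mbox{for }j\gs1 .
$$
If $f(j)=u_{-j}$, then $T^nf(j)=u_{n-j}$. To a law in (\ref{dom}) we attach the measure $\nu(\{j\})=b_{j+1}$ and the kernel with $P(0,\cdot)=\nu$ and $P(j,\{j-1\})=1$ for $j\gs1$. Then (\ref{lin}) holds.

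In Theorem \ref{kendall} these pairs are admissible with $V(j)=R^j$, $\lambda=1/R$ and $K=L/R$. The equation $Th=h+\gamma$ with $h(0)=0$ says exactly that $h(j)=-j\gamma$ and that $(n\gamma)$ solves (\ref{ren}). It remains to evaluate (\ref{rate}) at $0$, where $W(0)\ls9/8$.

In Theorem \ref{first} the operator is normalized and acts on bounded functions. The proof of Lemma \ref{split} does not use the drift condition. Hence $a_n=u_{n+1}$ satisfies (\ref{ha}), as in Step 2. Remark \ref{foster}, with $U(j)=j$, gives (\ref{hb}) for
$$
\psi_d=\frac{64m}b\Big\lceil\frac d{4m}\Big\rceil^{-3}+\frac{32m^2}d .
$$
Each value of $\lceil d/(4m)\rceil$ occurs at most $5m$ times. For $\Lambda=n$ we therefore have $\eta(1)\ls385m^2/b+32m^2(1+\log n)$. Lemma \ref{two} gives $|a_n-a_{n-1}|\ls(1+\eta(1))/n$, and the claim follows. \qed

\section{Comparing with the previous bounds}\label{s5}

We begin with linear renewal equations. When the mean $\bar m$ is known, \cite[Corollary 2.9]{Bed} gives the radius
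$$
r_0=\min\Big\{R,\Big(1+\frac{D(\alpha)}\alpha\Big)^{1/\kappa(\alpha)}\Big\},\qquad\alpha=\frac{\bar m-1}{1-b},\qquad\kappa(\alpha)=t\log\frac{N-1}{\bar m-1},
$$
where $D(\alpha)\ls\pi b/(2(1-b)^2\alpha)$ and $\kappa(\alpha)\gs\alpha/2$. Suppose that $b\ls1/2$, $\bar m\gs2$ and $N\gs e\bar m$. Then the time scale $1/\log r_0$ is at least of order $(\bar m^3+\bar m^2\kappa)/b$, with $\kappa$ as in Corollary \ref{mean}. That corollary removes the factor $1/b$ from the second term, and it holds for nonlinear equations.

Bednorz also found two asymptotic regimes for his bound, according to the size of $L$ \cite[Corollary 5.4]{Bed}. Theorems \ref{kendall} and \ref{opt} show that the optimal rate has two regimes as well. For $b\ls1/2$ and $L\gs R^2$, the change takes place when $\log L$ is of order $b$.
\smallskip

\noindent
In the non atomic case, \cite{Bax,Bed} apply a renewal estimate to the regeneration time, whose mean is at least $1/\bar b$. For fixed $\lambda,K$ and $\bar b\to0$ the cubic law then guarantees only a gap $O(b\bar b^3)$. Corollary \ref{chain} gives the order $b\bar b$. The gain comes from the fact that regeneration can occur at each of many visits to $C$, so its time cannot be concentrated near multiples of a long period. We have not optimized the factor $6\cdot10^4$. For moderate values of the constants the earlier linear bounds remain numerically better.
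\smallskip

\noindent
Finally we compare with contraction arguments. They bound the difference of two arbitrary solutions, which solves a linear equation with time dependent coefficients. The next result, proved in Appendix \ref{apB}, shows that an exponential loss is then unavoidable.

\begin{pros}\label{nocon}
Let $0<b<1$, and let $J,i\gs1$ be integers. There is a function $F$ of $x_1,\ldots,x_{2J}$ that satisfies (\ref{dom}) with $R=e^{1/(2J)}$ and $L=e$ and has the following property. For some $\varepsilon>0$, the difference of two solutions of (\ref{ren}) has oscillation $\varepsilon$ on $(-2J,0]$ and oscillation at least $(1-b^J)^i\varepsilon$ on $((i-2)J,iJ]$.
\end{pros}

\noindent
Here $m=t=2J$. By Theorem \ref{kendall}, every solution converges on the time scale $J^3/b$. Yet a contraction estimate valid for all such $F$ requires a time of order at least $Jb^{-J}$.

\section{Applications to stochastic games}\label{s6}

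Consider a zero-sum game on $\ccS$ with finitely many actions $i$ for the maximizer and $j$ for the minimizer. The rewards are $r_{ij}\in B_V$ and the transition kernels are $P_{ij}$. The Shapley operator is
$$
Tf(x)={\rm val}\big[r_{ij}(x)+P_{ij}f(x)\big]_{i,j},
$$
where ${\rm val}$ denotes the value of a matrix game in mixed strategies. Thus $T^nf$ is the value of the game with $n$ stages and terminal reward $f$. A Markov decision process is the case where one player has a single action.

\begin{pros}\label{games}
Suppose that every $P_{ij}$ satisfies the drift condition and that one of the following holds.
\begin{enumerate}
\item There is a measure $\nu$ such that all pairs $(P_{ij},\nu)$ are admissible.
\item $C=\{o\}$, $\bar b=1$, and $P_{ij}(o,\{o\})\gs b$ for all $i,j$.
\end{enumerate}
Then $T$ is admissible, so the values $T^nf$ satisfy (\ref{rate}).
\end{pros}

\begin{proof}
Let $\alpha(x)$ be optimal for the maximizer in the game defining $Tf(x)$. Let $\beta(x)$ be optimal for the minimizer in the game defining $Tg(x)$. Choosing the optimal strategies of least Euclidean norm makes them measurable. Put $P(x,\cdot)=\sum_{i,j}\alpha_i(x)\beta_j(x)P_{ij}(x,\cdot)$, and let $r$ be the same mixture of the rewards. Then $Tf\ls r+Pf$ and $Tg\gs r+Pg$, so $Tf-Tg\ls P(f-g)$. In the first case (\ref{lin}) holds with $F=\nu$. In the second it holds with $F(f)=Tf(o)$ and $\nu=P(o,\cdot)$.
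\end{proof}

\noindent
For finite games the bound can be stated through hitting times. It does not involve the number of states, the number of actions or the smallest transition probability.

\begin{coro}
Let $\ccS$ be finite and $|r_{ij}|\ls1$, and let $o$ be a state with $P_{ij}(o,\{o\})\gs b$ for all $i,j$. Suppose that under every pair of pure stationary strategies the mean hitting time of $o$ from any state is at most $H$, where $H\gs1$, and the mean return time to $o$ is at most $\bar m$. Then $h_*=\lim_n(T^n0-n\gamma)$ exists, and
$$
\|T^n0-n\gamma-h_*\|_\infty\ls10H\cdot2^{-\lfloor n/n_1\rfloor},\qquad n_1=\Big\lceil5\cdot10^5\Big(\frac{\bar m^3}b+\bar m^2H\Big)\Big\rceil .
$$
\end{coro}

\begin{proof}
Let $\varphi(x)$ be the largest mean hitting time of $o$ from $x$, with $\varphi(o)=0$. By the theory of stochastic shortest paths \cite{BT}, one pair of pure stationary strategies attains $\varphi$ at all states, and $\varphi=1+\max_{i,j}P_{ij}\varphi$ outside $o$. The actions at $o$ do not affect $\varphi$, so also $1+P_{ij}\varphi(o)\ls\bar m$.

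The drift condition therefore holds with $V=1+\varphi/H\ls2$, $\lambda=e^{-1/(2H)}$ and $K=e^{(\bar m-1)/H}$. For these constants $t=2H$, $m\ls2\bar m$, $W\ls5/4$ and $n_0\ls n_1$.

Normalize $h(o)=0$. We have $|\gamma|\ls1$, and $h+\gamma=r+Ph$ for a pair of optimal mixed strategies. Hence $|h|-2\varphi\ls P(|h|-2\varphi)$ outside $o$. The state $o$ is reached almost surely under $P$, so $|h|\ls2\varphi\ls2H$. Now apply (\ref{rate}) with $f=0$.
\end{proof}

\appendix

\section{Estimates of regeneration times}\label{apA}

We prove Proposition \ref{times}. Let $U=1_{\ccS\setminus C}\,t\log V$. By Jensen's inequality, every admissible pair satisfies
\begin{equation}\label{fos}
PU\ls U-1+m1_C,\qquad U\gs0,\qquad U=0\ \mbox{ on }C.
\end{equation}
Evaluating at a point of $C$ gives $\bar b\nu(U)\ls m-1$, so $\nu(U)\ls\mu$. The process $U(X_k)+k-m\sum_{j<k}1_C(X_j)$ is a supermartingale. Hence for every stopping time $\zeta$
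\begin{equation}\label{stop}
\E\zeta\ls\E U(X_0)+m\,\E\sum_{k<\zeta}1_C(X_k).
\end{equation}
Since $\bar b\,\E\sum_{k<S_1}1_C(X_k)=\P(S_1<\infty)\ls1$, we get $\E S_1\ls\E U(X_0)+\mu$. This proves the first assertion. Applied from time $k$, the same bound gives
\begin{equation}\label{shift}
\E S_{k+1}\ls k+\E U(X_k)+\mu .
\end{equation}

Now let $X_0$ have law $\nu_0$. By (\ref{fos}), $\E U(X_k)\ls\mu+(m-1)k$, and so
\begin{equation}\label{crude}
\E S_{k+1}\ls2\mu+mk .
\end{equation}
We also need a bound that uses the geometric drift. The inequality $\bar b\nu_0(V)+1-\bar b\ls K$ gives $\nu_0(V)\ls1+(K-1)/\bar b\ls K^{1/\bar b}\ls e^{\mu/t}$. Moreover $K-\lambda=K(1-e^{-m/t})\ls e^{\mu/t}m/t$. Thus
$$
\E V(X_k)\ls\nu_0(V)+k(K-\lambda)\ls e^{\mu/t}(1+mk/t).
$$
Jensen's inequality and (\ref{shift}) now give
\begin{equation}\label{fine}
\E S_{k+1}\ls2\mu+k+t\log(1+mk/t).
\end{equation}

\noindent
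\textit{The case $d\ls8\mu$.} Take $\ell=\lceil d/(4m)\rceil$. Then $\bar b\ell\ls3$, and $\E S_\ell\ls4\mu$ by (\ref{crude}).

First start the chain at a point $x\in C$. Let $\zeta$ be the time of the $(2\ell-1)$th visit to $C$, counting time $0$ as the first visit. By (\ref{stop}), $\E_x\zeta\ls(2\ell-2)m\ls d/2$, so $\P_x(\zeta<d)\gs1/2$. On the event $\{\zeta<d\}$ there are at least $\ell$ visits to $C$ during $[\ell-1,d-1]$. Therefore $p=\P_x(S_\ell\ls d)$ satisfies
$$
p=\bar b\sum_{k=\ell-1}^{d-1}\P_x(X_k\in C,\,S_\ell>k)\gs\bar b\ell\,\P_x(\zeta<d,\,S_\ell>d)\gs\bar b\ell\Big(\frac12-p\Big).
$$
It follows that $p\gs\bar b\ell/8$. Since $\bar b\nu_0(C)\gs b$, the chain started from $\nu_0$ has $\P(S_\ell\ls d)\gs b\ell/8$. As $S_\ell\gs\ell$, the first term of (\ref{psi}) gives
$$
\psi_d\,\E[S_\ell^2;\,S_\ell\ls d]\gs\frac{64\mu}{b\ell^3}\cdot\frac{b\ell^3}8=8\mu\gs2\,\E S_\ell .
$$

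\noindent
\textit{The case $d>8\mu$.} Put $y=\frac d8\min\{1,e^{d/(16t)}/m\}$, $k=\lfloor y\rfloor$ and $\ell=k+1$. With $s=d/(8t)$ we have $mk/t\ls se^{s/2}\ls e^s-1$. So (\ref{fine}) gives $\E S_\ell\ls d/4+d/8+d/8=d/2$, and hence $\P(S_\ell\ls d)\gs1/2$. The second term of (\ref{psi}) is at least $2d/y^2$. Thus
$$
\psi_d\,\E[S_\ell^2;\,S_\ell\ls d]\gs d\gs2\,\E S_\ell,
$$
which completes the proof of the second assertion.
\smallskip

\noindent
For the third assertion, note that at most $5m$ integers $d$ satisfy $\lceil d/(4m)\rceil=\ell$, and each of them is at most $4m\ell$. Therefore
$$
A_\Lambda\ls\frac{64\mu}b\cdot20m^2\sum_{\ell\gs1}\ell^{-2}+128\Lambda+1024m^2t\ls2112\,\Theta+128\Lambda .\eqno\square
$$

\begin{rema}\label{foster}
Suppose that the drift condition is replaced by (\ref{fos}). Then (\ref{crude}) and the case $d\ls8\mu$ are unchanged. For $d>8\mu$ take $\ell=\lceil d/(4m)\rceil$ again. By (\ref{crude}), $\E S_\ell\ls d/2$, and so $\E[S_\ell^2;\,S_\ell\ls d]\gs d^2/(32m^2)$. Hence (\ref{hb}) holds with the second term of (\ref{psi}) replaced by $32m^2/d$.
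\end{rema}

\section{Examples}\label{apB}

\subsection{Nearly periodic chains}

The following family extends the example $bz+(1-b)z^J$ of \cite[Section 3.1]{Bax}. Let $J\gs2$, $0<p\ls q\ls1$ and $p<1$. On $\ccS=\{*,0,1,\ldots,J-1\}$ put $C=\{*,0\}$ and $\nu=\frac pq\delta_*+(1-\frac pq)\delta_{J-1}$. Define
$$
P(0,\cdot)=q\nu+(1-q)\delta_{J-1},\qquad P(*,\cdot)=q\nu+(1-q)\delta_{J-2},
$$
and $P(j,\cdot)=\delta_{j-1}$ for $j\gs1$. We take $V(*)=1$ and $V(j)=\lambda^{-j}$, so that $PV=\lambda V$ outside $C$.

\begin{lema}\label{root}
If $32p\ls(1-p)J$, then $1-\rho_V\ls86\,pq\,(1-p)^{-2}J^{-3}$.
\end{lema}

\begin{proof}
Let $\theta=p/(1-p)$. For complex $y$ with $|y|\ls1$ put
$$
z=e^{(2\pi i+y)/J},\qquad w=\theta(1-z),\qquad G(y)=\int_{1-q}^1\frac{w\,ds}{1+sw}.
$$
Then $z\ne1$, $|1-z|\ls8/J$ and $|w|\ls1/4$. Hence $|G(y)|\ls1/3$ and $|G(y)-qw|\ls\frac43q|w|^2$. By Brouwer's theorem $G$ has a fixed point $y$, and at this point $z^J=(1+w)/(1+(1-q)w)$. Define
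$$
\varphi(j)=(1+w)z^{j+1-J},\qquad\varphi(*)=qz+(1-q)(1+w).
$$
Then $\nu(\varphi)=pz+(1-p)(1+w)=1$, and substitution gives $zP\varphi=\varphi$. So $1/z$ is an eigenvalue different from $1$. In particular $|z|\gs1$ and $\rho_V\gs1/|z|$.

From $|z|\gs1$ we get ${\rm Re}(1-z)\ls|1-z|^2/2\ls32/J^2$. Consequently
$$
J\log|z|={\rm Re}\,y\ls\frac q{J^2}\Big(32\theta+\frac{256}3\theta^2\Big)\ls\frac{86\,q\theta(1+\theta)}{J^2}.
$$
It remains to use $1-1/|z|\ls\log|z|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
The assumption $K\gs\lambda^{-1}$ means that $m\gs2$.

Suppose first that $m^3/(b\bar b)\gs m^2t$. Take $J=\lfloor m\rfloor$, $p=b$ and $q=\bar b$. Conditions 1--3 hold, because $V\ls\lambda^{1-J}\ls K$. If $32p\ls(1-p)J$, then Lemma \ref{root} gives $1-\rho_V\ls86\cdot32\,b\bar b/m^3$, as required. Otherwise $m\ls2J<128b$. In that case $\Theta\ls2m^3/b^2\ls128^3$, and the claim follows from $1-\rho_V\ls1$.

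Suppose next that $m^2t>m^3/(b\bar b)$, so that $t>2m$. If $m\gs128$, take $J=\lceil t\rceil$, $q=1$ and $p=1-m/(4t)$. On $C$ we have
$$
PV\ls1+(1-p)(e-1)\ls1+\frac{m-1}t\ls K .
$$
The measure $\min\{\bar b,p\}\delta_*+(\bar b-p)_+\delta_{J-1}$ has total mass $\bar b$, minorizes $P$ on $C$, and gives $C$ mass at least $b$. Thus conditions 1--3 hold. Since $(1-p)J\gs32$, Lemma \ref{root} gives $1-\rho_V\ls86\cdot16/(m^2t)$.

If $m<128$, we use a chain with two states, as in \cite{QH}. The set $C$ is an absorbing state with $V=1$, and the other state has holding probability $\lambda^2$. The conditions hold when $V$ is large enough at the second state, and $1-\rho_V=1-\lambda^2\ls2/t\ls2\cdot128^2/(m^2t)$.
\end{proof}

\subsection{Convergence without contraction}

\begin{proof}[Proof of Proposition \ref{nocon}]
Put $w_n=0$ for $n\ls-J$ and $w_n=1$ for $-J<n\ls0$. For $k\gs0$ and $kJ<n\ls(k+1)J$ let
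$$
w_n=bw_{n-1}+(1-b)w_{j(n)},\qquad j(n)=(k-1)J .
$$
Note that $n-2J\ls j(n)<n$. We have $w_{(k+1)J}=b^Jw_{kJ}+(1-b^J)w_{(k-1)J}$, and therefore $|w_{iJ}-w_{(i-1)J}|=(1-b^J)^i$. We shall realize $\varepsilon w$, up to time $iJ$, as the difference of two solutions of one equation.

Let $u$ solve $u_n=bu_{n-1}+(1-b)\bar x^n$, where $x^n=(u_{n-1},\ldots,u_{n-2J})$ and the bar denotes the average of the coordinates. Choose $x^1$ nonconstant. The map $x^n\mapsto x^{n+1}$ is given by an invertible primitive stochastic matrix. Modulo constant vectors the $x^n$ are thus nonzero and tend to zero, so they are pairwise distinct.

For $1\ls n\ls iJ$ put $y^n=x^n+\varepsilon(w_{n-1},\ldots,w_{n-2J})$. On the finite set $E$ of all these vectors $x^n$ and $y^n$ define
$$
G(x^n)=\bar x^n,\qquad G(y^n)=\bar x^n+\varepsilon w_{j(n)} .
$$
For small $\varepsilon>0$ we have
\begin{equation}\label{top}
G(x)-G(y)\ls\max_k(x_k-y_k)
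\end{equation}
for all $x,y\in E$. Indeed, for two vectors with the same index the left side is a coordinate of $x-y$. For different indices the inequality is strict at $\varepsilon=0$, because the average of a nonconstant vector is smaller than its maximum.

The formula $G(x)=\min_{y\in E}\big(G(y)+\max_k(x_k-y_k)\big)$ extends $G$ to $\R^{2J}$ and preserves (\ref{top}). Hence $F(x)=bx_1+(1-b)G(x)$ satisfies (\ref{dom}), with laws of the form $b\delta_1+(1-b)\delta_k$, $k\ls2J$. Both $u$ and $u+\varepsilon w$ solve (\ref{ren}) for $1\ls n\ls iJ$.
\end{proof}

\end{document}
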